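# Minimax tests of fit in quadratic Wasserstein distance on the line, with applications to correlation tests for location–scale families

Claude

*Autonomous unpublished manuscript*

The limit theory for the $L_2$ norm of the quantile process changes when the limiting covariance ceases to be Hilbert–Schmidt, and beyond that point Wasserstein tests of fit are regarded as inefficient. We ask whether the fault lies with the tests or with the testing problem. For every non-degenerate null distribution with finite variance, and alternatives whose tails are at most a fixed multiple of those of the null, we find the minimax separation distance in the Wasserstein metric, up to constants independent of the null. It is of order $n^{-1/2}$ if and only if the quantile function is locally absolutely continuous and the covariance is Hilbert–Schmidt. The Wasserstein test of the simple hypothesis attains the minimax order under the Csörgő–Révész condition, but not in general. In the regularly varying case with a normal limit, which contains the exponential, logistic and Gumbel laws, this test and its location–scale version are asymptotically maximin, with the exact constant. In that case every asymptotically maximin test is equivalent to them, and so shares their lack of Pitman efficiency.

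*Keywords:* correlation tests; Hilbert–Schmidt norm; minimax testing; quantile process; Wasserstein distance

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown distribution function $G$, with empirical distribution function $\hat G_n$. Let $F$ be a non-degenerate distribution function with finite variance and left-continuous quantile function $Q=F^{-1}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(0,1)$, and $\mathcal W(G,F)=\|G^{-1}-Q\|$ for the Wasserstein distance. The Wasserstein test of $G=F$ rejects for large values of
$$T_n=n\mathcal W^2(\hat G_n,F).$$
If $F$ is *standardized*, that is, has mean 0 and variance 1, fit to its location–scale family is tested with the correlation statistic
$$\mathcal R_n=\mathcal R(\hat G_n),\qquad \mathcal R(G)=1-\langle G^{-1},Q\rangle^2/\sigma^2(G).$$

For regular $F$, del Barrio, Giné and Utzet (2005) showed that the null asymptotics are governed by the kernel
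$$\eta(s,t)=(s\wedge t-st)Q'(s)Q'(t).$$
The limit is a chi-square series if $\eta$ has finite trace (their case 1) or, after centring, if $\eta$ is only Hilbert–Schmidt (case 2). It is normal for tails of roughly exponential type (case 3), and is determined by the extremes for power tails (case 4). In the last two cases the centre of the distribution has no effect on the limit. McLaren and Lockhart (1987) had already found that correlation tests for the exponential, logistic and Gumbel families have zero asymptotic efficiency, and weighted distances were introduced as a remedy (de Wet 2002; Csörgő 2003).

These are facts about particular statistics. They leave open whether some other test detects a small Wasserstein distance better, and whether the Hilbert–Schmidt condition means anything for the testing problem itself. This paper answers both questions.

### 1.1. The separation distance

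The alternatives must be restricted, because an undetectably small mass placed far away makes $\mathcal W$ arbitrarily large. We restrict only their tails. For $M\ge2$, let
$$\mathcal G_M=\{G:\ G\le MF,\ \ 1-G\le M(1-F)\}.$$
For $0<\alpha<1/2$, let $\rho_n(F)$ be the infimum of the $\rho>0$ for which some, possibly randomized, test of level $\alpha$ has power at least $1-\alpha$ against every $G\in\mathcal G_M$ with $\mathcal W(G,F)\ge\rho$. For $R$ non-decreasing and locally absolutely continuous on $(0,1)$, put
$$h(R)=\Big(\int_0^1\!\!\int_0^1(s\wedge t-st)^2R'(s)^2R'(t)^2\,ds\,dt\Big)^{1/2}.$$
Theorem 3.3 states that, for $n\ge n_0$,
$$\rho_n^2(F)\asymp\mathcal K_n(F):=\inf_R\Big\{\|Q-R\|^2+\frac{h(R)}n\Big\},\tag{1.1}$$
where $n_0$ and the constants depend only on $\alpha$ and $M$. Atoms, gaps and unbounded support are all allowed.

In particular, $\rho_n=O(n^{-1/2})$ exactly when $Q$ is locally absolutely continuous and $\eta$ is Hilbert–Schmidt. This is the testing counterpart of the theorem of Bobkov and Ledoux (2019), by which finite trace characterizes boundedness of $\mathrm E_FT_n$.

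Separation distances that depend on the null were studied for total variation by Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). Blais *et al.* (2019) related them to an interpolation functional between $\ell_1$ and $\ell_2$. For the Wasserstein distance of order one, Do Ba *et al.* (2011) gave worst-case bounds. The closest result we know of is due to Deng *et al.* (2017), whose null-dependent bounds are also for order one, and require a bounded space and a doubling condition. Those bounds lose logarithmic factors, and such factors are all that separates the normal law from the exponential in the present problem.

### 1.2. Optimality of Wasserstein tests

We will use the condition of Csörgő and Révész (1978):

**(CR)** $F$ is twice differentiable on its open support, with density $f>0$ there, and $q:=Q'=1/f(Q)$ satisfies $\sup_t t(1-t)|q'(t)|/q(t)<\infty$.

Under (CR), the test based on $T_n$ attains the order (1.1) (Theorem 4.3). Without (CR) it need not (Example 4.1). Now set
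$$a_n^2=2\int_{1/n}^{1-1/n}\!\!\int_{1/n}^{1-1/n}\eta^2(s,t)\,ds\,dt,\qquad b_n=\int_{1/n}^{1-1/n}\eta(t,t)\,dt .$$
Case 3 is the following condition.

**(N)** (CR) holds and $a_n\to\infty$. Moreover, either $f(Q(t))$ is regularly varying with exponent one at 0 and $f(Q(t))/f(Q(1-t))$ has a finite limit as $t\to0$, or the same holds with the end-points exchanged.

Under (N), Theorem 4.6(iii) of del Barrio *et al.* (2005) gives
$$S_n:=(T_n-b_n)/a_n\to_d N(0,1)\quad\text{when }G=F.\tag{1.2}$$
Let $\Phi$ be the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Theorem 5.4 shows that, under (N), the best asymptotic power that can be guaranteed against all $G\in\mathcal G_M$ with $n\mathcal W^2(G,F)\ge ca_n$ is $\Phi(c-z_\alpha)$. The test based on $T_n$ attains it, and $\mathcal R_n$ does so in the location–scale problem. The optimal test is asymptotically unique, so zero Pitman efficiency is forced on every asymptotically maximin test. We treat the composite hypothesis only under (N).

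Lower bounds by random signs and Gaussian priors are standard (Ingster and Suslina 2003). The idea that a quadratic statistic can be exactly minimax against alternatives defined by its own distance appears in Ermakov (1998), for chi-square tests. Hur and Liang (2023) studied the power of weighted Wasserstein tests along displacement interpolations.

Section 2 contains the analytic estimates, and Section 3 the proof of (1.1). Section 4 expands $T_n$ under alternatives, and Section 5 treats case 3.

## 2. Reduction of $\mathcal K_n$ to a dyadic extremal problem, and two transport estimates

In this section $C$ denotes absolute constants. Let $\mathcal I$ consist of the intervals $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, $j\ge1$. For $n\ge8$, let $\mathcal I_n$ consist of those of length $|I|\ge1/n$. They partition an interval $[\delta_n,1-\delta_n)$ with $1/n\le\delta_n<2/n$. Write $I^+$ for the $|I|/4$-neighbourhood of $I$, put $J_\delta=(0,\delta)\cup(1-\delta,1)$, and set
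$$\tau(\delta)=\int_0^\delta(Q(\delta)-Q(t))^2dt+\int_{1-\delta}^1(Q(t)-Q(1-\delta))^2dt .$$

**Lemma 2.1.** *Let $h=h(R)$ and $m(dt)=R'(t)^2dt$. Then:*

(i) $(R(t)-R(s))^2\le h\,(t-s)/(s(1-t))$ *for $s<t$;*

(ii) $C^{-1}h^2\le\sum_{I\in\mathcal I}(|I|\,m(I))^2\le Ch^2$;

(iii) $\tau(\delta)\le C(\|Q-R\|^2+\delta h)$ *for $\delta\le1/4$.*

*Proof.* On $[s,t]^2$ the Brownian bridge covariance is at least $s(1-t)$. Hence $h\ge s(1-t)m[s,t]$, and (i) follows from Cauchy–Schwarz.

The same covariance is at least $|I|/2$ on $I\times I$ and at most $2(|I|\wedge|I'|)$ on $I\times I'$. The symmetric matrix $(|I|\wedge|I'|)/(|I|\vee|I'|)$ has bounded row sums, so (ii) follows.

By (i), $R(2\delta)-R(t)\le C\sqrt h\,\log(2\delta/t)$ for $t<\delta$. For such $t$,
$$0\le Q(\delta)-Q(t)\le |Q-R|(t+\delta)+|Q-R|(t)+R(2\delta)-R(t).$$
Squaring, integrating and repeating at the other end gives (iii). □

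Let $\nu$ be the measure with $\nu[s,t)=Q(t)-Q(s)$, let $\nu_I$ be its restriction to $I$, and let $Q_I(t)=\nu_I(-\infty,t)$. Define
$$\omega_I(r)=\int_{\mathbb R}(Q_I(t+r)-Q_I(t))^2dt=\iint(r-|s-u|)_+\,\nu_I(ds)\nu_I(du).$$
The second expression shows that $\omega_I$ is convex. The first shows that
$$\omega_I(kr)\le k^2\omega_I(r),\qquad k\in\mathbb N.\tag{2.1}$$
With $r_I(\theta)=\frac14\theta\sqrt{|I|/n}$, put
$$\Omega_n=\max\Big\{\sum_{I\in\mathcal I_n}\omega_I(r_I(\theta_I)):\ \theta_I\ge0,\ \sum_{I\in\mathcal I_n}\theta_I^4\le1\Big\}.$$
Note that $r_I(\theta)\le|I|/4$ when $\theta\le1$ and $I\in\mathcal I_n$.

**Lemma 2.2.** $\mathcal K_n(F)\le C(\Omega_n+\tau(\delta_n))$.

*Proof.* All sums are over the $I\in\mathcal I_n$ with $\nu_I\ne0$. The function $Q^\flat=Q(\delta_n)+\sum Q_I$ satisfies $\|Q-Q^\flat\|^2=\tau(\delta_n)$. If the sum is empty, take $R=Q^\flat$.

Otherwise, convexity and (2.1) give $r\omega_I'(r)\le\omega_I(2r)-\omega_I(r)\le3\omega_I(r)$, so $\omega_I(r)/r^3$ is positive and non-increasing. Thus $\theta\mapsto\omega_I(r_I(\theta))/\theta^4$ is a continuous decreasing bijection of $(0,\infty)$. We can therefore find $\lambda>0$ and $\theta_I>0$ such that, with $r_I=r_I(\theta_I)$,
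$$\omega_I(r_I)=\lambda\theta_I^4,\qquad\sum\theta_I^4=1 .$$
In particular $\lambda\le\Omega_n$. Set
$$R_I(t)=\frac1{r_I}\int_0^{r_I}Q_I(t+v)\,dv,\qquad R=Q(\delta_n)+\sum R_I .$$
Both $R_I-Q_I$ and $R_I'$ vanish outside $I^+$, which meets only $I$ and its two neighbours. Moreover,
$$\|R_I-Q_I\|^2\le\omega_I(r_I)=\lambda\theta_I^4,\qquad |I|\,\|R_I'\|^2=|I|\,\omega_I(r_I)/r_I^2=16n\lambda\theta_I^2 .$$
Hence $\|R-Q^\flat\|^2\le3\lambda$, and $h(R)\le Cn\lambda$ by Lemma 2.1(ii). □

The next lemma is the only place where the upper bounds use the tail restriction.

**Lemma 2.3.** *Let $G\in\mathcal G_M$, $D=G^{-1}-Q$, $k\in\mathbb N$ and $\delta'=(k+1)\delta\le1/2$. Then*
$$\int_{J_\delta}D^2\le\frac2k\int_\delta^{1-\delta}D^2+(M+2)\tau(\delta').$$

*Proof.* Let $t<\delta$. Since $G\le MF$, we have $G^{-1}(t)\ge Q(t/M)$, so $D_-(t)\le Q(\delta')-Q(t/M)$. Since $G^{-1}$ is monotone,
$$D_+(t)\le|D(t+j\delta)|+Q(\delta')-Q(t),\qquad j=1,\dots,k.$$
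Square, integrate over $(0,\delta)$ and average over $j$. The other end is symmetric. □

The last lemma is a one-dimensional form of the known comparison between $\mathcal W$ and a negative Sobolev norm (see Peyre 2018). We include a proof because $H$ may have atoms.

**Lemma 2.4.** *If $H$ is a distribution function on $[0,1]$ and $0\le p\in L_2(0,1)$, then*
$$\int_0^1\Big(\int_t^{H^{-1}(t)}p\Big)^2dt\le4\int_0^1(H(s)-s)^2p(s)^2ds .$$

*Proof.* Put $d(s)=(s-H(s))_+$. By Fubini's theorem, the set $\{t:H^{-1}(t)>t\}$ contributes
$$2\iint_{s<u}(s-H(u))_+\,p(s)p(u)\,ds\,du\le2\int_0^1p(u)\int_{u-d(u)}^ud(s)p(s)\,ds\,du .$$
This is at most $2\langle pd,\mathsf M(pd)\rangle\le4\|pd\|^2$, because the one-sided Hardy–Littlewood maximal operator $\mathsf M$ has norm at most 2 on $L_2$. The set $\{t:H^{-1}(t)<t\}$ is treated in the same way with $(H(s)-s)_+$. □

## 3. The separation distance for an arbitrary distribution

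### 3.1. The lower bound

Let $\xi$ be a random function with $|\xi|\le1/2$ and $\int\xi=0$, and put $H(s)=s+\int_0^s\xi$. Then $G_\xi=H\circ F$ is the law of $Q(U)$ when $U$ has density $1+\xi$. It belongs to $\mathcal G_2$, and
$$\mathcal W^2(G_\xi,F)=\int_0^1(Q(H(s))-Q(s))^2H'(s)\,ds.\tag{3.1}$$
The likelihood ratio of the mixture is $\Lambda=\mathrm E_\xi\prod_{i\le n}(1+\xi(U_i))$. For independent uniform $U_i$ and an independent copy $\xi'$ of $\xi$,
$$\mathrm E\Lambda^2=\mathrm E(1+\langle\xi,\xi'\rangle)^n\le\mathrm E\,e^{n\langle\xi,\xi'\rangle}.\tag{3.2}$$
By Cauchy–Schwarz, a test of level $\alpha$ has average power at most $\alpha+(\mathrm E\Lambda^2-1)^{1/2}$.

**Proposition 3.1.** *For $n\ge8$, $\rho_n^2(F)\ge c_\alpha(\Omega_n+\tau(\delta_n))$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* Fix an integer $k\ge2$ with $(e^{4/k^2}-1)^{1/2}<1-2\alpha$. Let $(\theta_I)$ attain $\Omega_n$ and put $r_I=r_I(\theta_I)$. Numbering the intervals from left to right, choose a residue class $\mathcal J$ modulo 3 with $\sum_{\mathcal J}\omega_I(r_I)\ge\Omega_n/3$.

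Let $\chi_I$ equal 1 on $I^+$, vanish outside the $|I|/2$-neighbourhood of $I$, and be linear in between. For $I\in\mathcal J$ the supports do not overlap, and
$$|r_I\chi_I'|\le1,\qquad\|r_I\chi_I'\|^2=\theta_I^2/(2n).$$
Take $\xi=k^{-1}\sum_{\mathcal J}\varepsilon_Ir_I\chi_I'$ with independent random signs $\varepsilon_I$. By (3.2),
$$\mathrm E\Lambda^2\le\prod_{\mathcal J}\cosh\frac{\theta_I^2}{2k^2}\le e^{1/(8k^4)}.$$
On $I^+$ we have $H(s)=s+\varepsilon_Ir_I/k$. So (3.1) and (2.1) give, for every choice of signs,
$$\mathcal W^2(G_\xi,F)\ge\sum_{\mathcal J}\omega_I(r_I/k)\ge\Omega_n/(3k^2).$$
Thus $\rho_n^2\ge\Omega_n/(3k^2)$.

Next let $\xi$ equal $-1/k$ on $(0,\delta_n)$, $1/k$ on $(\delta_n,2\delta_n)$ and 0 elsewhere, so that $\mathrm E\Lambda^2\le e^{4/k^2}$. Put $\phi=(Q(\delta_n)-Q)1_{(0,\delta_n)}$ and $b=1-1/k$. Then $(Q(\delta_n)-G_\xi^{-1}(t))_+=\phi(t/b)$, whence
$$\rho_n\ge\mathcal W(G_\xi,F)\ge\|\phi\|-\|\phi(\cdot/b)\|=(1-\sqrt b)\|\phi\|.$$
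The same argument at the right end completes the proof. □

### 3.2. The upper bound

The main component of the following test is a weighted Cramér–von Mises statistic, with the weight taken from $R$ in (1.1). Here $G$ is unrestricted.

**Proposition 3.2.** *Let $A=\lceil5/\alpha\rceil$, $n\ge40A$, $\delta=5A/n$ and $\kappa=\|Q-R\|^2+h(R)/n<\infty$. There is a test of level $\alpha$ with power at least $1-\alpha$ against every distribution function $G$ satisfying*
$$\int_\delta^{1-\delta}(G^{-1}-Q)^2\ge C_\alpha\kappa,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Since $F$ is non-degenerate, $\kappa>0$. Given the sample, draw $U_i$ independently and uniformly from $[F(X_i-),F(X_i)]$. Let $H$ be the distribution function of $U_i$ and $H_n$ its empirical version. The pair $(X_i,U_i)$ is comonotone, so it has the law of $(G^{-1},H^{-1})$ under Lebesgue measure. Also $Q(U_i)\le X_i\le Q(U_i+)$ when $0<U_i<1$. If $G=F$, then $U_i$ is uniform and $X_i=Q(U_i)$ almost surely.

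Let $m(ds)=R'(s)^21_{[1/n,1-1/n]}(s)\,ds$, and define
$$Y_1=\frac1n\sum_i(X_i-R(U_i))^2\,1\{2/n\le U_i\le1-2/n\},$$
$$Y_2=\frac1{n(n-1)}\sum_{i\ne j}\int(1\{U_i\le s\}-s)(1\{U_j\le s\}-s)\,m(ds).$$
Reject if $Y_1\vee Y_2>A\kappa$, or if
$$H_n(s)>As\quad\text{or}\quad1-H_n(s)>A(1-s)\quad\text{for some }s\in[1/n,1-1/n].\tag{3.3}$$

Under $F$, (3.3) has probability at most $2/A$, by Daniels's identity $\Pr\{\sup_sH_n(s)/s\ge A\}=1/A$ (see Shorack and Wellner 1986). Moreover $\mathrm EY_1\le\kappa$ and $\mathrm EY_2^2\le2h(R)^2/(n(n-1))\le4\kappa^2$. The level is therefore at most $3/A+4/A^2\le\alpha$.

Now consider $G$. Suppose $H(s)>2As$ for some $s\in[1/n,1-1/n]$. By Chebyshev's inequality, (3.3) fails with probability at most $4/(nH(s))\le\alpha$. The same applies to $1-H$. So we may assume
$$H(s)\le2As,\qquad1-H(s)\le2A(1-s),\qquad1/n\le s\le1-1/n.\tag{3.4}$$
Then $H^{-1}$ maps $[\delta,1-\delta]$ into $[2/n,1-2/n]$. Put $\mu_j=\mathrm E_GY_j$, so that $\mu_2=\int(H(s)-s)^2m(ds)$. Write
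$$G^{-1}-Q=(G^{-1}-R\circ H^{-1})+(R\circ H^{-1}-R)+(R-Q).$$
Lemma 2.4 with $p=R'1_{[1/n,1-1/n]}$ gives
$$\int_\delta^{1-\delta}(G^{-1}-Q)^2\le3\mu_1+12\mu_2+3\kappa.\tag{3.5}$$

It remains to bound the variances. Let $2/n\le u\le1-2/n$ and $Q(u)\le x\le Q(u+)$. For $u<s<u+1/n$, Lemma 2.1(i) gives
$$x-R(u)\le Q(s)-R(s)+2\sqrt{h(R)}.$$
Averaging over $s$, and arguing likewise to the left of $u$, we get $|x-R(u)|\le3\sqrt{n\kappa}$. Hence $\operatorname{var}Y_1\le9\kappa\mu_1$.

By (3.4), the covariance $\Gamma(s,t)=H(s\wedge t)(1-H(s\vee t))$ has Hilbert–Schmidt norm at most $4A^2h(R)$ on $L_2(m)$. Hoeffding's decomposition gives
$$\operatorname{var}Y_2\le\frac4n\|\Gamma\|_{HS}\,\mu_2+\frac{2\|\Gamma\|_{HS}^2}{n(n-1)}\le16A^2\kappa\mu_2+64A^4\kappa^2 .$$
By (3.5), some $\mu_j$ is at least $(C_\alpha-3)\kappa/15$. For $C_\alpha$ large enough, Chebyshev's inequality gives $\Pr\{Y_j\le A\kappa\}\le\alpha$. □

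### 3.3. The order of $\rho_n$

**Theorem 3.3.** *Let $0<\alpha<1/2$ and $M\ge2$. For every non-degenerate $F$ with finite variance and every $n\ge40\lceil5/\alpha\rceil$,*
$$\rho_n^2(F)\asymp\mathcal K_n(F)\asymp\Omega_n+\tau(\delta_n),$$
*with constants depending only on $\alpha$ and $M$.*

*Proof.* In the notation of Proposition 3.2, Lemma 2.3 with $k=1$ and Lemma 2.1(iii) give
$$\mathcal W^2(G,F)\le3\int_\delta^{1-\delta}(G^{-1}-Q)^2+C_{\alpha,M}\,\kappa,\qquad G\in\mathcal G_M .$$
Thus $\rho_n^2\le C'_{\alpha,M}\kappa$ for every $R$. Take the infimum over $R$, and combine with Proposition 3.1 and Lemma 2.2. □

**Corollary 3.4.** *If $Q$ is locally absolutely continuous and $h(Q)<\infty$, then $\rho_n(F)$ is of exact order $n^{-1/2}$. Otherwise $\sqrt n\,\rho_n(F)\to\infty$.*

*Proof.* The sequence $n\mathcal K_n$ is non-decreasing. It is eventually positive, because $\Omega_n+\tau(\delta_n)>0$. In the first case it is bounded by $h(Q)$.

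Conversely, if it is bounded, there are $R_n\to Q$ in $L_2$ with $\sup_nh(R_n)<\infty$. By Lemma 2.1(ii), the $R_n'$ are bounded in $L_2$ on compact subintervals. So $Q$ is locally absolutely continuous and $\int_IQ'^2\le\liminf\int_IR_n'^2$ for all $I\in\mathcal I$. Fatou's lemma and Lemma 2.1(ii) give $h(Q)<\infty$. □

From now on constants may depend on $F$. Under (CR), put
$$\ell(t)=t(1-t)q(t),\qquad\beta_n^2=\sup_{1/n\le t\le1-1/n}\ell(t)^2+n\tau(1/n).$$
Condition (CR) says that $\log q$ is a Lipschitz function of $\log(t/(1-t))$. Thus $q$ and $\ell$ change by bounded factors whenever $t$ and $1-t$ do. Integrating $q$ also shows that
$$n\tau(k/n)=O(\beta_n^2)\quad\text{for each fixed }k.\tag{3.6}$$

**Corollary 3.5.** *If $F$ has finite variance and satisfies (CR), then*
$$n\rho_n^2\asymp a_n+n\tau(1/n)\asymp a_n+\beta_n^2,\qquad a_n^2\asymp\int_{1/n}^{1-1/n}\frac{\ell(t)^4}{t(1-t)}\,dt.\tag{3.7}$$

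*Proof.* Let $\ell_I$ be the value of $\ell$ at the centre of $I$. Lemma 2.1(ii), applied with $R'=q1_{[1/n,1-1/n]}$, gives $a_n^2\asymp\sum_{\mathcal I_n}\ell_I^4$. This proves the last relation and shows that $\ell^2\le Ca_n$ on $[1/n,1-1/n]$. For $\theta\le1$ we have $\omega_I(r_I(\theta))\asymp\theta^2\ell_I^2/n$, so $n\Omega_n\asymp a_n$. Now apply Theorem 3.3 and (3.6). □

**Example 3.1.** For the normal law, $n\rho_n^2\asymp1$. For the Weibull law with tail $\exp(-x^p)$,
$$n\rho_n^2\asymp\begin{cases}1,&p>4/3,\\(\log\log n)^{1/2},&p=4/3,\\(\log n)^{2/p-3/2},&0<p<4/3.\end{cases}$$
For the Pareto law with tail $x^{-p}$, $p>2$, we get $n\rho_n^2\asymp n^{2/p}$.

**Example 3.2.** Let $F$ put mass $2^{-j}$ at $2^{j/4}$, $j\ge1$. Each $I\subset[1/2,1)$ carries one atom of $\nu$, of size comparable to $|I|^{-1/4}$. Hence $\omega_I(r_I(\theta))\asymp\theta n^{-1/2}$, and $\tau(\delta_n)=O(n^{-1/2})$. The number of these intervals in $\mathcal I_n$ is of order $\log n$, so
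$$\rho_n^2\asymp n^{-1/2}(\log n)^{3/4}.$$

## 4. The Wasserstein statistic under alternatives

Let $U_1,\dots,U_n$ be independent uniform variables with order statistics $U_{(i)}$. Write $T_n(G)$ for the statistic $T_n$ computed from the sample $G^{-1}(U_i)$. Put
$$\bar Q_i=n\int_{(i-1)/n}^{i/n}Q,\qquad e_i=Q(U_{(i)})-\bar Q_i,\qquad D=G^{-1}-Q.$$
Then $T_n(F)-\sum e_i^2$ is non-random, and
$$T_n(G)-T_n(F)=\sum_iD(U_i)^2+2\sum_iD(U_{(i)})e_i.\tag{4.1}$$
We will use Hardy's inequality, for $u$ vanishing at 0 and 1, and its dual form:
$$\Big\|\frac{u}{t(1-t)}\Big\|\le2\|u'\|,\qquad\iint(s\wedge t-st)g(s)g(t)\,ds\,dt\le4\|t(1-t)g\|^2.\tag{4.2}$$
All statements about sequences below also hold along subsequences.

**Lemma 4.1.** *Let $F$ have finite variance and satisfy (CR).*

(i) *There are constants $c_n$ with $T_n(F)=c_n+O_P(a_n+\beta_n^2)$.*

(ii) *For any non-random $D_n\in L_2$, $\ \sum_iD_n(U_{(i)})e_i=O_P(\beta_n\sqrt n\,\|D_n\|)$.*

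*Proof.* Put $t_i=i/(n+1)$, $i^*=i\wedge(n+1-i)$ and $Z_i=n(U_{(i)}-t_i)/\sqrt{i^*}$. The fourth moments of the $Z_i$ are uniformly bounded. Represent $U_{(i)}$ as $\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables.

Let $E_n$ be the event that all the ratios $U_{(i)}/t_i$ and $(1-U_{(i)})/(1-t_i)$ lie in $[1/B,B]$. By the strong law and symmetry, $\inf_n\Pr(E_n)\to1$ as $B\to\infty$. So it suffices to work on $E_n$ with $B$ fixed. Let
$$y_i=q(t_i)(U_{(i)}-t_i),\qquad\tilde y_i=q(U_{(i)})(U_{(i)}-t_i).$$
Between $t_i$ and $U_{(i)}$, (CR) gives $q\le C_B\beta_nn/i^*$ and $|q'|\le C_B\beta_n(n/i^*)^2$. Also $|Q(t_i)-\bar Q_i|\le C\beta_n/i^*$; for $i=1,n$ this uses the term $n\tau(1/n)$ in $\beta_n^2$. By Taylor's formula,
$$|e_i-y_i|+|e_i-\tilde y_i|\le C_B\beta_n\frac{1+Z_i^2}{i^*},\qquad|y_i|\le C\beta_n\frac{|Z_i|}{\sqrt{i^*}}.$$
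Consequently
$$\sum e_i^2=\sum y_i^2+O_P(\beta_n^2),\qquad\sum(e_i-\tilde y_i)^2=O_P(\beta_n^2).\tag{4.3}$$

The variable $(\Gamma_{n+1}/(n+1))^2\sum y_i^2$ is a non-negative quadratic form in the centred exponentials. Its matrix has squared Hilbert–Schmidt norm $(n+1)^{-2}\sum_{i,j}\eta(t_i,t_j)^2$, which is $O(a_n^2)$ by (CR). So its variance is $O(a_n^2)$ and its mean is $O(\sqrt n\,a_n)$. Since $\Gamma_{n+1}/(n+1)=1+O_P(n^{-1/2})$, (i) follows.

For (ii), by (4.3) and Cauchy–Schwarz we may replace $e_i$ by $\tilde y_i$. Put $g=D_nq1_{[t_1/B,\,1-t_1/B]}$ and $\psi(u,v)=g(u)(u-1\{v<u\})$. On $E_n$,
$$\sum_iD_n(U_{(i)})\tilde y_i=\frac1{n+1}\sum_{i\ne j}\psi(U_i,U_j)+\frac1{n+1}\sum_ig(U_i)(2U_i-1).$$
The last term has mean absolute value at most $\int|g|\le C_B\beta_n\sqrt n\|D_n\|$. Since $\int\psi(u,v)dv=0$, Hoeffding's decomposition bounds the second moment of the first term by
$$n\iint(s\wedge t-st)g(s)g(t)\,ds\,dt+2\int t(1-t)g(t)^2dt .$$
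By (4.2), and since $\ell\le C_B\beta_n$ on the support of $g$, this is at most $C_B\beta_n^2n\|D_n\|^2$. □

For a sequence $G_n$ with finite variances, write $D_n=G_n^{-1}-Q$ and $\Delta_n=n\|D_n\|^2$. The following condition says that the distance is not carried by a bounded number of extremes:
$$\int_{J_{k/n}}D_n^2=o(\|D_n\|^2)\quad\text{for every fixed }k.\tag{4.4}$$

**Proposition 4.2.** *Let $F$ have finite variance and satisfy (CR), and let $\Delta_n/\beta_n^2\to\infty$. If (4.4) holds, then*
$$T_n(G_n)=T_n(F)+\Delta_n(1+o_P(1)).$$
*Condition (4.4) is automatic if $G_n\in\mathcal G_M$ for all $n$.*

*Proof.* The last assertion follows from (3.6) and Lemma 2.3, in which the integer $k$ may be taken arbitrarily large.

Choose $k_n\to\infty$ so slowly that $k_n=o(n)$ and $D_{n,2}=D_n1_{J_{2k_n/n}}$ satisfies $\|D_{n,2}\|=o(\|D_n\|)$. Put $D_{n,1}=D_n-D_{n,2}$. If $t\notin J_{2k_n/n}$ and $t<s<t+k_n/n$, monotonicity of $G_n^{-1}$ gives
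$$D_n(t)\le D_n(s)+Q(s)-Q(t)\le D_n(s)+2\beta_n .$$
Averaging over $s$, and arguing likewise on the left, we obtain
$$\|D_{n,1}\|_\infty\le\sqrt{\Delta_n/k_n}+2\beta_n=o(\sqrt{\Delta_n}).\tag{4.5}$$
So $\sum D_{n,1}(U_i)^2$ has variance $o(\Delta_n^2)$, while $\sum D_{n,2}(U_i)^2$ has mean $o(\Delta_n)$. Therefore
$$\sum D_n(U_i)^2=\Delta_n(1+o_P(1)).\tag{4.6}$$
By Lemma 4.1(ii), the cross term in (4.1) is $O_P(\beta_n\sqrt{\Delta_n})=o_P(\Delta_n)$. □

**Theorem 4.3.** *Let $F$ have finite variance and satisfy (CR). Consider the test that rejects when $T_n$ exceeds its null $(1-\alpha)$-quantile. There is $C=C(F,\alpha,M)$ such that, for all large $n$, it has power at least $1-\alpha$ against every $G\in\mathcal G_M$ with $\mathcal W(G,F)\ge C\rho_n(F)$.*

*Proof.* Otherwise, along a subsequence, there are $G_n\in\mathcal G_M$ with $\mathcal W(G_n,F)/\rho_n\to\infty$ against which the power is below $1-\alpha$. By (3.7), $\Delta_n/(a_n+\beta_n^2)\to\infty$. By Lemma 4.1(i), the critical value is $c_n+o(\Delta_n)$. By the same lemma and Proposition 4.2, $T_n(G_n)=c_n+\Delta_n(1+o_P(1))$. So the power tends to one, a contradiction. □

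**Example 4.1.** *Condition (CR) cannot simply be omitted.* For $F$ as in Example 3.2, $Q$ has a jump $g_j$ at $u_j=1-2^{-j}$. With $\sigma_j=(n2^{-j})^{1/2}$, we have $g_j^2\sigma_j=c_0\sqrt n$ for a constant $c_0>0$. Let $N=\lfloor\frac12\log_2n\rfloor$, $B_j=(u_j,u_j+\sigma_j/n]$ and
$$G_n^{-1}=Q-\gamma\sum_{j\le N}g_j1_{B_j},\qquad0<\gamma<1 .$$
For large $n$ this defines $G_n\in\mathcal G_2$ with $\mathcal W^2(G_n,F)\asymp n^{-1/2}\log n$, which is of larger order than $\rho_n^2$.

Put $Z_j=(nu_j-\#\{i:U_i\le u_j\})/\sigma_j$. By Chebyshev's inequality, with probability tending to one, all $|Z_j|\le\log n$ and each $B_j$ contains $\sigma_j(1+o(1))$ points, uniformly in $j\le N$. On this event, a point $U_{(i)}\in B_j$ has $e_i\ge0$, and it has $e_i\ge g_j$ if $i\le nu_j$. Thus (4.1) gives
$$T_n(G_n)-T_n(F)\le c_0\sqrt n\Big(\gamma^2N-2\gamma\sum_{j\le N}(Z_j^+\wedge1)+o(N)\Big).$$

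By the central limit theorem, the last sum has mean at least $c_1N$, for some $0<c_1<1$. Its variance is $O(N)$ by the Efron–Stein inequality, because $\|\sum_{j\le N}\sigma_j^{-1}1_{(u_j,1)}\|^2=O(N/n)$. Taking $\gamma=c_1$, we get $T_n(G_n)<T_n(F)$ with probability tending to one. The Wasserstein test therefore has power at most $\alpha+o(1)$ against $G_n$.

## 5. Exactly maximin tests of fit to distributions and to location–scale families

Throughout this section $F$ satisfies (N) and, with no loss of generality, is standardized. We consider the tests
$$\varphi_n^T=1\{T_n>b_n+z_\alpha a_n\},\qquad\varphi_n^{\mathcal R}=1\{n\mathcal R_n>b_n+z_\alpha a_n\}.$$

**Lemma 5.1.** *All moments of $F$ are finite, $\ell\in L_2$, and $a_n+b_n=O(n^\epsilon)$ for every $\epsilon>0$. Moreover,*
$$\beta_n^2+n\int_{J_{1/n}}\ell^2=o(a_n).$$

*Proof.* By symmetry, we may assume that $\ell$ is slowly varying at 0 and that $\ell(1-t)\le C\ell(t)$ for $t\le1/2$. Then $\ell(t)\le C_\epsilon t^{-\epsilon}$ on $(0,1/2]$, which gives the first assertions. Potter's bound $\ell(t)\le C\ell(1/n)(nt)^{-1/4}$, for $t\le1/n$, yields
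$$n\tau(1/n)+n\int_{J_{1/n}}\ell^2\le C\ell(1/n)^2.$$
For each $k>1$, slow variation and (3.7) give $s_k>0$ such that
$$a_n^2\ge c\int_t^{kt}\ell(s)^4\,\frac{ds}s\ge\frac c2\,\ell(t)^4\log k,\qquad1/n\le t\le s_k,$$
with $c$ independent of $k$. Since $\ell$ is bounded on $[s_k,1-s_k]$ and $a_n\to\infty$, the lemma follows. □

The next result says that, under (4.4), the limiting power depends on the alternative only through its distance from $F$.

**Proposition 5.2.** *Both tests have asymptotic level $\alpha$. Suppose that $\Delta_n/a_n\to c\in(0,\infty]$ and that (4.4) holds, as it does if $G_n\in\mathcal G_M$. Then $\mathrm E_{G_n}\varphi_n^T\to\Phi(c-z_\alpha)$, and $S_n\to_dN(c,1)$ under $G_n$ if $c<\infty$. If the $G_n$ are also standardized, then $\mathrm E_{G_n}\varphi_n^{\mathcal R}\to\Phi(c-z_\alpha)$.*

*Proof.* The assertions about $T_n$ follow from (1.2), Lemma 5.1 and Proposition 4.2.

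Let $\bar X$ and $s^2$ be the sample mean and variance, and put $r=\langle\hat G_n^{-1},Q\rangle/s\in[0,1]$. Then
$$\mathcal R_n=1-r^2,\qquad T_n/n=\bar X^2+(s-1)^2+2s(1-r).\tag{5.1}$$
For standardized $G_n$ we have $\|D_n\|\le2$ and $\bar X=O_P(n^{-1/2})=o_P(\|D_n\|)$. Further, $n^{-1}\sum X_i^2-1$ is the centred empirical mean of
$$Q^2+2QD_{n,1}+2QD_{n,2}+D_n^2 .$$
The four terms contribute $O_P(n^{-1/2})$, $O_P(n^{-1/2}\|D_{n,1}\|_\infty)$, $O_P(\|D_{n,2}\|)$ and, by (4.6), $o_P(\|D_n\|^2)$. With (4.5), this gives $s=1+o_P(\|D_n\|)$.

Since $T_n(F)=O_P(n^\epsilon)$, we have $T_n(F)\|D_n\|=o_P(\Delta_n)$. So (5.1) and Proposition 4.2 give
$$2n(1-r)=T_n(F)+\Delta_n(1+o_P(1)).$$
Under $F$, the same computation gives $2n(1-r)=T_n(F)+O_P(1)$. Finally, $\varphi_n^{\mathcal R}$ rejects exactly when $2n(1-r)$ exceeds a threshold of the form $b_n+z_\alpha a_n+o(1)$. □

We next construct a least favourable prior. Its densities are perturbations of $f$ by a time-changed Brownian motion.

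**Lemma 5.3.** *For each $c\in(0,\infty)$ there are priors $\pi_n$, carried by sets of standardized members of $\mathcal G_2$ on which $n\mathcal W^2(G,F)/a_n\to c$ uniformly, with the following property. Under $F$, the mixture likelihood ratios $\Lambda_n$ are bounded in $L_2$, and*
$$\Lambda_n-\exp(cS_n-c^2/2)\to0\quad\text{in probability.}$$

*Proof.* Let $q_n=q1_{[1/n,1-1/n]}$, and define operators on $L_2(0,1)$ by
$$V\xi(u)=q_n(u)\int_0^1(1\{t\le u\}-u)\xi(t)\,dt,\qquad K=V^*V .$$
The kernel of $VV^*$ is $\eta$ restricted to $[1/n,1-1/n]^2$. Together with (4.2), this gives
$$\|K\|_{HS}^2=a_n^2/2,\qquad\|K\|_{op}\le4\beta_n^2=o(a_n).$$

Let $W$ be a Brownian motion, and set
$$Y(t)=\int_t^1q_n\,dW,\qquad\zeta=\Big(\frac{2c}{na_n}\Big)^{1/2}\Big(Y-\int_0^1Y\Big).$$
The covariance operator of $\sqrt n\,\zeta$ is $2cK/a_n$. Since $\|q_n\|^2\le Cn\beta_n^2$, Doob's inequality gives $\mathrm E\|\zeta\|_\infty^2=O(\beta_n^2/a_n)\to0$.

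To fix the first two moments, choose bounded functions $p_1,p_2$ with $\int p_i=0$ and $\langle p_i,Q^j\rangle=\delta_{ij}$. This is possible because $1,Q,Q^2$ are linearly independent on $[1/4,3/4]$. Put
$$\xi=P\zeta:=\zeta-\langle\zeta,Q\rangle p_1-\langle\zeta,Q^2\rangle p_2 .$$
The operator $P$ is bounded on $L_2$ and on $L_\infty$, and does not depend on $n$. The covariance of $\sqrt n\,\xi$ is $\Sigma=2cPKP^*/a_n$. The difference $PKP^*-K$ has rank at most four and norm $O(\beta_n^2)$. Therefore
$$\|\Sigma-2cK/a_n\|_{HS}\to0,\qquad\|\Sigma\|_{op}\to0,\qquad\|\Sigma\|_{HS}^2\to2c^2.\tag{5.2}$$

The Gaussian quadratic form $n\|V\xi\|^2$ has mean $\operatorname{tr}(K\Sigma)=(c+o(1))a_n$. Its variance is at most $2\|K\|_{op}^2\|\Sigma\|_{HS}^2=o(a_n^2)$. Hence, for some $\epsilon_n\to0$, the event
$$\mathcal E_n=\big\{\|\xi\|_\infty\le\epsilon_n,\ \ \big|\,n\|V\xi\|^2/a_n-c\,\big|\le\epsilon_n\big\}$$
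has probability tending to one. Let $\pi_n$ be the law of $G_\xi$ given $\mathcal E_n$. Each $G_\xi$ is standardized, because $\xi$ is orthogonal to $1$, $Q$ and $Q^2$.

On $\mathcal E_n$, the function $\Xi(s)=\int_0^s\xi$ satisfies $|\Xi(s)|\le2\epsilon_ns(1-s)$. By (3.1) and (CR),
$$\mathcal W^2(G_\xi,F)=(1+O(\epsilon_n))\int_0^1q^2\Xi^2.\tag{5.3}$$
The integral differs from $\|V\xi\|^2$ by at most $4\epsilon_n^2\int_{J_{1/n}}\ell^2=o(a_n/n)$. This proves the assertion about distances.

By (3.2) and (5.2),
$$\mathrm E_F\Lambda_n^2\le\Pr(\mathcal E_n)^{-2}\det(I-\Sigma^2)^{-1/2}\to e^{c^2}.$$
Let $\lambda_c(x)=\exp(cx-c^2/2)$ and let $Z$ be standard normal. Proposition 5.2 applies to every sequence $G_{\xi_n}$ with $\xi_n$ satisfying $\mathcal E_n$. So, for bounded continuous $g$,
$$\mathrm E_F\Lambda_ng(S_n)\to\mathrm Eg(Z+c)=\mathrm E\lambda_c(Z)g(Z).$$
As $\mathrm E\lambda_c(Z)^2=e^{c^2}$, expanding the square yields
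$$\limsup_n\mathrm E_F(\Lambda_n-g(S_n))^2\le\mathrm E(\lambda_c(Z)-g(Z))^2 .$$
Take $g=\lambda_c\wedge B$ and let $B\to\infty$. □

The alternatives for the simple and the composite hypothesis are, respectively,
$$\mathcal A_n(c)=\{G\in\mathcal G_M:\ n\mathcal W^2(G,F)\ge ca_n\},$$
$$\mathcal B_n(c)=\{G:\ \text{the standardization of }G\text{ is in }\mathcal G_M,\ \ n\mathcal R(G)\ge ca_n\}.$$

**Theorem 5.4.** *Let $F$ be standardized and satisfy (N), and let $M\ge2$ and $0<c<\infty$.*

(i) *The Wasserstein tests satisfy*
$$\lim_n\inf_{G\in\mathcal A_n(c)}\mathrm E_G\varphi_n^T=\lim_n\inf_{G\in\mathcal B_n(c)}\mathrm E_G\varphi_n^{\mathcal R}=\Phi(c-z_\alpha).$$

(ii) *Let $\varphi_n$ be any tests with $\limsup_n\mathrm E_F\varphi_n\le\alpha$, and let $\mathcal C_n$ stand for either $\mathcal A_n(c)$ or $\mathcal B_n(c)$. Then*
$$\limsup_n\inf_{G\in\mathcal C_n}\mathrm E_G\varphi_n\le\Phi(c-z_\alpha).$$

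(iii) *If the infimum in (ii) converges to $\Phi(c-z_\alpha)$, then $\mathrm E_F|\varphi_n-\varphi_n^T|\to0$.*

*Proof.* For standardized $G$,
$$\mathcal R(G)=\mathcal W^2(G,F)-\mathcal W^4(G,F)/4.\tag{5.4}$$
Apply Lemma 5.3 with a constant $c'\in(c,c+1)$. By (5.4), $\pi_n$ is carried by $\mathcal A_n(c)\cap\mathcal B_n(c)$ for large $n$.

Put $k=\lambda_{c'}(z_\alpha)$. With $F$-probability tending to one, $\varphi_n^T=1\{\Lambda_n>k\}$. Since the $\Lambda_n$ are uniformly integrable,
$$\mathrm E_F\big[(\varphi_n^T-\varphi_n)(\Lambda_n-k)\big]=\mathrm E_F\big[|\varphi_n^T-\varphi_n|\,|\Lambda_n-k|\big]+o(1).$$
Also $\mathrm E_F\varphi_n^T\to\alpha$ and $\mathrm E_F\Lambda_n\varphi_n^T\to\Phi(c'-z_\alpha)$. Hence
$$\inf_{G\in\mathcal C_n}\mathrm E_G\varphi_n+\mathrm E_F\big[|\varphi_n^T-\varphi_n|\,|\Lambda_n-k|\big]\le\Phi(c'-z_\alpha)+o(1).\tag{5.5}$$
Letting $c'\downarrow c$ proves (ii).

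For (iii), fix $\epsilon>0$. There is $d>0$, independent of $c'\in(c,c+1)$, such that $|\lambda_{c'}(x)-k|\ge2d$ whenever $|x-z_\alpha|\ge\epsilon$. So (5.5) and Lemma 5.3 give
$$\limsup_n\mathrm E_F|\varphi_n^T-\varphi_n|\le\Pr\{|Z-z_\alpha|\le\epsilon\}+\frac{\Phi(c'-z_\alpha)-\Phi(c-z_\alpha)}d .$$
Let $c'\downarrow c$ and then $\epsilon\downarrow0$.

For (i), take $G_n$ within $1/n$ of the infimum. In the composite case we may take $G_n$ standardized, by invariance, and then $G_n\in\mathcal A_n(c)$ by (5.4). Every subsequence has a further subsequence along which $\Delta_n/a_n$ converges in $[c,\infty]$. By Proposition 5.2, the lower limit of the power is at least $\Phi(c-z_\alpha)$. The reverse inequality is (ii). □

**Remark 5.1.** The choice of $\mathcal G_M$ matters little here. The lower bound uses only alternatives whose density ratio to $F$ tends to one uniformly, while Proposition 5.2 needs no tail condition beyond (4.4).

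**Corollary 5.5.** *Let $\varphi_n$ be asymptotically maximin, in the sense of Theorem 5.4(iii), for some $c$. Let $G_n$ have density $1+n^{-1/2}\xi(F(x))$ with respect to $F$, where $\xi$ is a fixed bounded function with $\int\xi=0$. Then $\mathrm E_{G_n}\varphi_n\to\alpha$.*

*Proof.* As in (5.3), $\Delta_n=O(\|\ell\|^2)=O(1)$. By (4.1) and Lemma 4.1(ii),
$$T_n(G_n)-T_n(F)=O_P(1+\beta_n)=o_P(a_n),$$
so $\mathrm E_{G_n}\varphi_n^T\to\alpha$. By (3.2), the likelihood ratios are bounded in $L_2$. Theorem 5.4(iii) then gives $\mathrm E_{G_n}|\varphi_n-\varphi_n^T|\to0$. □

Thus, under (N), a weighted test that gains power against even one such alternative is not asymptotically maximin for the unweighted distance.

**Example 5.1.** *The families of McLaren and Lockhart.* The exponential, logistic and Gumbel laws satisfy (N). An end-point at which $\ell$ tends to $\ell_0$ contributes $(4\ell_0^4+o(1))\log n$ to $a_n^2$. After standardization, $a_n\sim v\sqrt{\log n}$, where $v$ equals $2$, $6\sqrt2/\pi^2$ and $12/\pi^2$, respectively. Fix $x>0$, and consider the alternatives whose standardization lies in $\mathcal G_M$ and which satisfy $\mathcal R(G)\ge x\sqrt{\log n}/n$. The largest asymptotic power that a test of level $\alpha$ can guarantee against them is $\Phi(x/v-z_\alpha)$, and the unweighted correlation test attains it.
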